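# How Many Feedforward Computational Graphs Does a Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models often cycle through a few attention masks from one layer to the next. We ask what is gained by cycling through $p$ feedforward graphs, as measured by *minimax fidelity*. A single graph on $n$ nodes cannot do better than $n^{-1/2+o(1)}$. We show that two graphs reach $n^{-2/5}$ and that $p$ graphs reach $n^{-2/(p+3)}$. For every $p\ge2$, this is optimal up to a factor $O((\log n)^{2/(p+3)})$. We also find the optimal exponent under every in-degree budget, and show that it improves to $1/(p+1)$ if a small fraction of the nodes may be ignored. Finally, we find a threshold at one half. Any constant fidelity below $1/2$ takes $\Theta(\log n)$ graphs, whereas any constant between $1/2$ and $1$ takes $\Theta(\sqrt{n\log n})$.

## 1. Introduction

A causal attention mask is a *feedforward* graph: each position may read itself and some earlier positions. To compare such graphs, Vitvitskyi et al. (2025) introduced **minimax fidelity**. Every node repeatedly averages the nodes it reads, and we record the largest weight that each input ever attains in the final position. The smallest of these peak weights is the graph's score. The fully connected graph scores $1/n$, and the line graph scores $\Theta(n^{-1/2})$.

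This measure assumes the same graph in every layer. Deployed models frequently alternate between masks (Brown et al., 2020; Gemma Team, 2024). We therefore ask: *how much fidelity does each additional graph buy?*

The answer is a polynomial factor (Table 1). Self-edges delay part of the signal in every layer, and these delays blur it. A cycle of graphs lets the delayed part meet different edges from the rest, and so catch up. Most of our work goes into proving that no schedule can exploit this better than ours.

| Number of graphs | 1 | 2 | 3 | 4 | $p$ |
|---|---|---|---|---|---|
| All nodes | 1/2 | 2/5 | 1/3 | 2/7 | $2/(p+3)$ |
| 99% of nodes | 1/2 | 1/3 | 1/4 | 1/5 | $1/(p+1)$ |

*Table 1. An entry $a$ means that the best fidelity attainable simultaneously by these nodes is $n^{-a+o(1)}$.*

## 2. Motivation

Vitvitskyi et al. (2025) evaluate particular graphs, and suggest graphs that change across layers as a topic for future study. The closest follow-up we know is by Sáez de Ocáriz Borde (2025), who averages several attention heads *within* a layer and gives a four-node example where the average beats each head. Wu et al. (2025) and Herasimchyk et al. (2026) study products of causal attention matrices to explain position bias. We know of no earlier construction whose fidelity exponent improves on the line graph's.

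Several of our ideas have precedents elsewhere. Norris et al. (2014) bound the sum of peak transition probabilities for random walks on undirected graphs. Barato & Seifert (2016) show that periodically driven stochastic clocks escape a cost–precision limit obeyed by steadily driven ones. Passing a packet along a line by clocking its cells in several phases is the principle of the charge-coupled device (Boyle & Smith, 1970). Our use of entropy increments to control distances between probability laws follows the entropy method for random walks (Benjamini et al., 2015).

**Why count graphs?** With an unlimited supply, the final node could dwell on each input in turn and achieve fidelity close to one. The length of the cycle is the resource that separates this extreme from a single fixed graph.

## 3. Theoretical Foundations

The nodes are $0,\dots,n-1$, with $n\ge2$, and the sink is $\tau=n-1$. We say that $i$ **reads** $j$ if there is an edge from $j$ to $i$, which requires $j\le i$. Every node reads itself in every graph, and our constructions list only the other edges. The diffusion matrix has $\Delta_{ij}=1/\delta_i$ if $i$ reads $j$ and $0$ otherwise, where $\delta_i$ is the in-degree of $i$.

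**Schedules.** A *schedule of period $p$* is a sequence of feedforward graphs whose diffusion matrices satisfy $\Delta_{t+p}=\Delta_t$ for all $t\in\mathbb Z$. Layer $t$ applies $\Delta_t$. The fidelity of node $i$ is
$$\phi_i=\sup_{t\ge0}\,(\Delta_t\cdots\Delta_1)_{\tau i},$$
and the minimax fidelity is $\min_i\phi_i$. For $p=1$ this is the original definition.

We write $\Phi_p(n)$ for the largest minimax fidelity of a schedule of period $p$, and $\Phi_{p,d}(n)$ for the largest when all in-degrees are at most $d$. Both are nondecreasing in $p$, since a graph with only self-edges can be inserted.

**The Backward Walker.** Put $P_k=\Delta_{1-k}$ and $P_{k,k'}=P_{k+1}\cdots P_{k'}$, so that $\Delta_t\cdots\Delta_1=P_{-t,0}$. A *walker* is born at $\tau$ at some integer time. At *step* $k$, from time $k-1$ to time $k$, it moves according to $P_k$: it goes to a uniformly random node among those its current node reads. Multiples of $p$ are called *checkpoints*. Thus $\phi_i$ is the supremum, over birth times and checkpoints, of the probability of finding the walker at $i$.

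**Self-Edges.** Self-edges make it hard to steer the walker through small sets.

**Lemma 3.1.** *Let in-degrees be at most $d$, and let $N_k,\dots,N_{k'}$ be sets of nodes. Suppose the walker is at $j$ at time $k$, where $j\notin N_{k'}$. The probability that it lies outside $N_h$ at some time $h\in[k,k']$ is at least*
$$\prod_{h=k+1}^{k'}\frac1{\min\{d,\ |N_h\cup\{j\}|\}}.$$

*Proof.* At step $h$, call a move from $j$ *stray* if it ends at $j$ or outside $N_h$. At least one move is stray, and at most $|N_h\cup\{j\}|-1$ are not. A stray move therefore has probability at least the $h$-th factor. A walker that makes only stray moves from $j$ either leaves one of the sets or is still at $j\notin N_{k'}$ at time $k'$. ∎

## 4. Relay Schedules: Letting Stragglers Catch Up

We describe each schedule by steps $1,\dots,p$ of the walker. Blocks of nodes are laid out leftwards from the sink, in the order listed.

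### 4.1. Almost All Nodes

**Proposition 4.1.** *Fix $p\ge1$ and $0<\eta<1$. For large $n$, there is a schedule of period $p$ in which all but $\eta n$ nodes have fidelity $\Omega(n^{-1/(p+1)})$.*

*Proof.* Let $w=\lceil(2n)^{1/(p+1)}\rceil$ and $K=\lceil2p/\eta\rceil$. Lay out as many blocks $B_0,B_1,\dots$ as fit, where $B_k$ has $Kw$ nodes if $p\mid k$ and $w$ nodes otherwise. The sink reads $B_0$ at step $p$. For $k<h\le k+p$, the nodes of $B_k$ read $B_h$ at step $h$ modulo $p$, if that block exists.

A walker born at time $-1$ enters $B_0$ at time $0$ with probability at least $1/2$. From then on, every block $B_k$ that it visits is entered at time $k$, until it first takes $p$ self-edges in a row.

Fix a block $B_h$ with $p\mid h$. Such a run is completed before time $h$ with probability at most $(n/w)w^{-p}\le1/2$. Otherwise the walker's node reads $B_h$ at step $h$. Each node of $B_h$ therefore has fidelity at least $1/(4Kw+4)$. These blocks omit at most $pn/K+Kw+1\le\eta n$ nodes. ∎

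### 4.2. All Nodes

The small blocks above carry the walker only between checkpoints, so their own fidelity is poor. The **relay schedule** gives every carrier a share of the mass at a checkpoint.

Let $b=\lceil p/2\rceil$, and let $w=m^2$ for an integer $m\ge2$. *Station* $j$ consists of a block $A_j$ of $w$ nodes followed, if $b\ge2$, by a block $B_j$ containing one *twin* of each node of $A_j$. Split $A_j$ into $m$ groups of size $m$, each containing one of the $m$ rightmost nodes of $A_j$ as its *leader*.

Use as many stations as fit, and place the leftover nodes next to the sink. At step $p$ the sink reads the first station and the leftover nodes. Each period has three stages, in which references to nonexistent stations are ignored.

* **Gather** ($b-1$ steps). The nodes of $A_j$ read $B_j$.
* **Handover** (one step for odd $p$, two for even $p$).
  * For odd $p$, all nodes of station $j$ read $A_{j+1}$.
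  * For even $p$, first the leaders of $A_j$ read the non-leaders of $A_j$, while the rest of the station reads the leaders of $A_{j+1}$. Then each leader reads its own group, while the rest of the station reads $A_{j+1}$.
* **Sweep** ($b-1$ steps). The nodes of $B_j$ read $A_{j+1}$. In the last sweep step they also read $B_{j+1}$, and every node of $A_j$ reads its twin.

For $p=2$, only the two handover graphs remain.

**Theorem 4.2.** *The relay schedule has in-degrees at most $4w$. For an absolute constant $c>0$, its minimax fidelity is at least*
$$c\,\min\{w^{-1},\ w^{(p-1)/4}n^{-1/2}\}.$$

*Proof.* The in-degree bound is immediate. Consider a walker at a checkpoint in station $j$, not the last. During the next period it either moves to station $j+1$ or *stalls* in station $j$.

If it moves, it ends the period uniformly distributed on station $j+1$, whatever its history. Indeed, arrival in the last sweep step is uniform by construction. Every other route makes it uniform on $A_{j+1}$, and when $b\ge2$ the last step then splits it evenly between twins.

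From any node, the probability of remaining in station $j$ throughout the handover is at most $3/w\le3/4$. For even $p$, this holds because a leader keeps the walker at the first handover step with probability at most $2/w$, and any other node keeps it at the second with probability at most $1/w$.

Now start from the uniform distribution on the station, and put $\beta=(p+1)/2$. We split the stall probability according to where the walker begins the handover.

* *In $B_j$.* It must take self-edges throughout the handover and sweep. This contributes at most $w^{-\beta}$.
* *In $A_j$, excluding leaders when $p$ is even.* It must take self-edges throughout the gather and handover. This also contributes at most $w^{-\beta}$.
* *At a leader, with $p$ even.* This has probability at most $m^{-1}w^{-(b-1)}$, and so contributes at most $3w^{-\beta}$.

A walker born at time $-1$ enters the first station at time $0$ with probability at least $1/2$, at a uniform position. Given this, the numbers of stalls at successive stations are independent. Each is nonzero with probability at most $5w^{-\beta}$ and has a geometric tail, so its variance is $O(w^{-\beta})$.

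By Chebyshev's inequality, the total number of stalls before any given station takes some value with probability $\Omega((1+nw^{-\beta-1})^{-1/2})$. The position at the first checkpoint in that station is uniform and independent of this number, which costs a further factor of at most $2w$. This gives the claimed bound. Leftover nodes have fidelity at least $1/(4w)$, and $\phi_\tau=1$. ∎

### 4.3. Discussion About Mixing Time and Self-Similarity

The proof also applies with any station node as the sink, for all nodes more than $2w$ positions to its left. Relay schedules are thus self-similar beyond short range.

If large in-degrees are allowed, fast mixing can be added as well. With $s$ denoting the station size, set aside between $s$ and $2s-1$ leftover nodes. In every graph, let them read all stations and let the sink read them. The fidelity bound changes by only a constant factor, and each graph now has a unique sink. A constant fraction of each station node's outgoing edges lead to leftover nodes, so the forward random walk mixes in $O(1)$ steps.

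## 5. Optimality: Some Stragglers Are Always Lost

Informally, each node has a timetable at each step of the period: the ages at which walkers are expected there. At fidelity $\phi$, about $1/\phi$ nodes can share a timetable. A walker that stands still for a whole period falls behind its timetable, so Lemma 3.1 suggests a loss of $\phi^p$ per period. There are about $n\phi$ periods to survive, which suggests $n\phi^{p+1}\lesssim1$.

When *every* node needs fidelity, the nodes that carry the walker in mid-period must also be occupied at checkpoints. They then have only about half a period in which to be emptied. The following theorem makes both arguments precise.

**Theorem 5.1.** *For each $0<\varepsilon\le1/10$ there is a constant $C$ with the following property. Take any schedule of period $p$ with in-degrees at most $d$, and any $\phi>0$. Suppose that either*

1. *all nodes have fidelity at least $\phi$, and $\gamma=(p-1)/2$; or*
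2. *at least half of the nodes have fidelity at least $\phi$, and $\gamma=p-1$.*

*Then $n\le C^p\,\phi^{-2-4\varepsilon}\,d^{\gamma}\log n$. If $p\ge2$, then also $n\le C^p\,\phi^{-2-\gamma}\log n$.*

The proof is in Appendix A. Together with Proposition 4.1, it gives the second row of Table 1. Together with Theorem 4.2, it gives our main result.

**Corollary 5.2.** *There are absolute constants $c,C>0$ such that, for all $n,p\ge2$,*
$$c\,n^{-2/(p+3)}\ \le\ \Phi_p(n)\ \le\ C\left(\frac{\log n}{n}\right)^{2/(p+3)}.$$
*For fixed $p\ge1$, uniformly in $2\le d\le n$,*
$$\Phi_{p,d}(n)=n^{o(1)}\min\left\{d^{(p-1)/4}n^{-1/2},\ n^{-2/(p+3)}\right\}.$$

*Proof.* The upper bounds follow from Theorem 5.1, where we may assume $\phi\ge1/n$ and hence $\phi^{-4\varepsilon}\le n^{4\varepsilon}$. For the first lower bound, take $m=\lceil n^{1/(p+3)}\rceil$. For the second, take a square $w\in[4,d/4]$ of order $\min\{d,n^{2/(p+3)}\}$, or use the line graph if $d<16$. ∎

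## 6. Constant Fidelity: A Threshold at One Half

We now let the period grow, and ask when fidelity stops decaying with $n$. A relay keeps two nodes occupied at each checkpoint, which allows their working hours to overlap. Fidelity above one half leaves no room for this sharing.

**Theorem 6.1.** *For fixed $\phi$, the least $p$ with $\Phi_p(n)\ge\phi$ is*
$$\Theta(\log n)\quad\text{if }0<\phi<\tfrac12,\qquad\qquad\Theta\big(\sqrt{n\log n}\big)\quad\text{if }\tfrac12<\phi<1.$$
*Both orders are attained with in-degrees at most three.*

*Proof.* Let $\phi<1/2$. Theorem 5.1 gives $p=\Omega(\log n)$. For the construction, apply the three stages of the relay with $p=2b-1\ge3$ and blocks of a single node. Odd nodes are $A$-blocks and even nodes are $B$-blocks, with the sink treated like any other node.

A stall now has probability at most $2^{1-b}$. Every node outside the sink's station therefore has fidelity at least $(1-n2^{-b})/2$. The sink's twin, if it has one, gets $1/2$ from the last sweep step. So $b=O(\log n)$ suffices.

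Now let $\phi>1/2$, and put
$$g=\left\lceil\log_2\frac{2n}{1-\phi}\right\rceil,\qquad g_0=\left\lceil\log_2\frac2{1-\phi}\right\rceil.$$
Split the non-sink nodes into at most $\lceil\sqrt{ng}\rceil$ *lanes* of at most $N=\lceil\sqrt{n/g}\rceil$ nodes, numbered from the right within each lane.

The period begins with slots $N,N-1,\dots,1$, each of $g$ steps. In slot $a$, node $a$ of every lane reads node $a+1$ of that lane, if it exists. The period ends with one slot of $g_0$ steps per lane, in which the sink reads that lane's first node. Its total length is $O(\sqrt{n\log n})$.

A walker born at the start of a lane's slot is at that lane's first node at the next checkpoint with probability $1-2^{-g_0}$. In each later period it advances exactly one node with probability $1-2^{-g}$, because slot $a+1$ precedes slot $a$. Every node thus has fidelity at least $1-2^{-g_0}-n2^{-g}\ge\phi$. The matching lower bound is proved in Appendix B. ∎

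## 7. Conclusions

We have determined the fidelity exponent for every number of graphs and every in-degree budget, and found that the cost of constant fidelity jumps at one half.

These results concern uniform averaging, and we have not tested them on trained models. They also inherit the free choice of depth in the definition of fidelity: since each row of a diffusion product sums to one, minimax fidelity $\phi$ requires depth at least $n\phi-1$.

We leave open whether the logarithm in Corollary 5.2 can be removed, what period fidelity exactly $1/2$ requires, and what the exponents become when every node must serve as a sink for *all* of its predecessors.

## Appendix A. Proof of Theorem 5.1

Let $U$ be the set of nodes with fidelity at least $\phi$, so that $|U|\ge n/2$. We may assume $\phi\ge1/n$. Throughout, $C$ denotes constants depending only on $\varepsilon$, and $\|\cdot\|$ is the norm of $\ell^2(\mathbb Z)$.

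### A.1. Timetables

Call a node *absorbing* if it reads only itself in every graph. For each of the $p$ residues of the birth time, the limiting probabilities of the absorbing nodes sum to at most one. Hence **at most $p/\phi$ nodes of $U$ are absorbing**.

The walker leaves any other node within $p$ steps with probability at least $1/2$, and never returns. Its expected age at absorption is at most $2np$, so it is unabsorbed at age $4n^2p$ with probability at most $1/(2n)$. By periodicity, every $i\in U$ therefore has $P_{-t,0}(\tau,i)\ge\phi/2$ for some $t\le5n^2p$.

Put $V=10n^2p$ and $\lambda=1-1/V$, and let the walker survive each step with probability $\lambda$. Define
$$q_{i,k}(x)=\lambda^{k-x}P_{x,k}(\tau,i)\quad(x\le k),\qquad q_{i,k}(x)=0\quad(x>k).\tag{1}$$
With $\psi=\phi/4$, we have $\max_xq_{i,0}(x)\ge\psi$ for all $i\in U$.

Let $v_{i,k}=\sum_xq_{i,k}(x)$ and $\mu_{i,k}=q_{i,k}/v_{i,k}$, taking $\mu_{i,k}=0$ if $v_{i,k}=0$. The *timetable* of $i$ at time $k$ is $u_{i,k}=\sqrt{\mu_{i,k}}$. We omit the index $k$ when it is zero. With $(Su)(x)=u(x-p)$, periodicity gives
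$$u_{i,k+p}=Su_{i,k}.$$

### A.2. Timetables Change Slowly Along the Walk

**Lemma A.1.** *Let $\Lambda=4p\log(eV)$ and*
$$D_k=\lambda^k\sum_{i,j}v_iP_{0,k}(i,j)\,\|u_i-u_{j,k}\|^2.$$
*Then $D_k\le\Lambda$ for $1\le k\le p$, and $D_{sp}\le s\Lambda$ for all $s\ge1$.*

*Proof.* Let $H_k=\sum_{j,x}q_{j,k}(x)\log(1/\mu_{j,k}(x))$, which has period $p$ in $k$. The quantity $H_0/V$ is a conditional entropy of a geometric variable with parameter $1/V$. Hence $H_0\le V\log(eV)$.

For $k<k'$ we have $q_{j,k'}\ge\lambda^{k'-k}\sum_iq_{i,k}P_{k,k'}(i,j)$. Multiplying by $\log(1/\mu_{j,k'})\ge0$ and summing gives
$$H_{k'}\ge\lambda^{k'-k}\Big(H_k+\sum_{i,j}v_{i,k}P_{k,k'}(i,j)\,\mathrm{KL}(\mu_{i,k}\,\|\,\mu_{j,k'})\Big).$$
In particular, $H_k\le\lambda^{-p}H_0$ for all $k$. Since $\mathrm{KL}(\mu\|\mu')\ge\|\sqrt\mu-\sqrt{\mu'}\|^2$,
$$D_k\le H_k-\lambda^kH_0\le\lambda^{-p}(1-\lambda^{k+p})H_0\le2(k+p)\log(eV).\qquad∎$$

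Define the *cost* of node $i$ by
$$E_i=v_i\sum_{k=1}^p\sum_jP_{0,k}(i,j)\|u_i-u_{j,k}\|^2.$$
The lemma gives
$$\sum_iE_i\le2p\Lambda.\tag{2}$$

### A.3. Timetables Differ From Their Shifts

A *window* is a finite, nonempty arithmetic progression with difference $p$. Put $\alpha=1-\varepsilon$ and
$$M(u)=\max_{\text{windows }I}|I|^{-\alpha/2}\|u\mathbf 1_I\|.$$
This is a shift-invariant norm with $\|u\|_\infty\le M(u)\le\|u\|$. Therefore
$$v_iM(u_i)^2\ge\psi\qquad(i\in U).\tag{3}$$
Fix an integer $K$ with $(2K)^\alpha\le K/4$. For $i\in U$, choose a window $I_i$ attaining $M(u_i)$, and set
$$\ell_i=|I_i|,\qquad\rho_i=\frac{\|u_i\mathbf 1_{I_i}\|}{80K\ell_i}=\frac{M(u_i)\,\ell_i^{\alpha/2-1}}{80K}.$$
The endpoints of $I_i$ lie in the support of $u_i$, so $I_i\subset(-\infty,0]$.

**Lemma A.2.** *For $i\in U$ and $1\le s\le\ell_i$, we have $\|S^su_i-u_i\|\ge20s\rho_i$.*

*Proof.* Drop the index $i$, and let $r=s\lceil\ell/s\rceil\in[\ell,2\ell)$. The translates $I+hrp$, for $0\le h<K$, are disjoint and lie in a window of size $2K\ell$. By the choice of $I$, their total $\mu$-mass is at most $(2K)^\alpha\mu(I)$. One of them therefore has mass at most $\mu(I)/4$. Restricting to that translate, and then using the triangle inequality,
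$$\tfrac12\|u\mathbf 1_I\|\le\|S^{hr}u-u\|\le\frac{2K\ell}{s}\|S^su-u\|.\qquad∎$$

### A.4. Few Nodes Share a Timetable

If $i\in U$ is not absorbing, a walker spends at most two checkpoints there in expectation. Together with (3), this gives
$$\psi\ell_i^\alpha\le q_i(I_i)\le2.\tag{4}$$
Let $\theta_i=\psi\ell_i^{1-2\varepsilon}$, and let $\mathcal B_i$ be the closed ball of radius $2\rho_i$ about $u_i$.

**Lemma A.3.** *By deleting at most $C\Lambda\psi^{-2-3\varepsilon}$ nodes from $U$, we can obtain a set $U'$ of non-absorbing nodes such that*
$$\sum_{i\in U':\ z\in\mathcal B_i}\theta_i\le C\qquad\text{for every }z\in\ell^2(\mathbb Z).\tag{5}$$

*Proof.* Delete the absorbing nodes. Classify the others by the power of two $L$ with $L\le\ell_i<2L$. By (4), $\psi L^\alpha\le2$. A *crowd* is a set of exactly $\lceil4/(\psi L^\alpha)\rceil\le6/(\psi L^\alpha)$ nodes of class $L$ whose balls have a common point.

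Take a crowd $\Gamma$, and let $u,I,\ell,\rho$ belong to its member of largest radius. Every $i\in\Gamma$ has $\|u_i-u\|\le4\rho$. Moreover, $4\rho$ is at most one twentieth of each of $M(u)$ and $\|u\mathbf 1_I\|$. Using (3), we obtain
$$\tfrac12\psi L^\alpha\le q_i(I)\le Cv_iL^2\rho^2\qquad(i\in\Gamma).\tag{6}$$

Consider one walker whose birth time is congruent modulo $p$ to the points of $I$. Let $Y$ count the $x\in I$ for which it is alive and in $\Gamma$ at age $-x$. By (6), $\mathbb EY=\sum_{i\in\Gamma}q_i(I)\ge2$. The Markov property then gives
$$1\le\mathbb EY-1\le\mathbb E\binom Y2\le\sum_{s=1}^{\ell-1}\sum_{i,j\in\Gamma}q_i(I)\,\lambda^{sp}P_{0,sp}(i,j).$$
In each term, Lemma A.2 gives $\|u_i-u_{j,sp}\|\ge20s\rho-8\rho\ge12s\rho$. Combining this with (6),
$$1\le CL^2\sum_{s=1}^{2L}\frac{\lambda^{sp}}{s^2}\sum_{i,j\in\Gamma}v_iP_{0,sp}(i,j)\|u_i-u_{j,sp}\|^2.$$
Sum this over a family of disjoint crowds of class $L$. By Lemma A.1, the family has at most $C\Lambda L^2\log(2L)$ members.

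Delete a maximal such family in every class. Since $L\le(2/\psi)^{1/\alpha}$, the number of nodes this removes is at most
$$\sum_LC\Lambda\psi^{-1}L^{2-\alpha}\log(2L)\le C\Lambda\psi^{-2/\alpha}\log(1/\psi)\le C\Lambda\psi^{-2-3\varepsilon}.$$
No crowd remains, so the sum in (5) is at most $\sum_L6L^{-\alpha}(2L)^{1-2\varepsilon}\le C$. ∎

If $|U'|<n/4$, then $n\le C\Lambda\psi^{-2-3\varepsilon}$. This implies both conclusions of the theorem, using $\varepsilon=1/10$ and $\gamma\ge1/2$ for the second. We may therefore assume $|U'|\ge n/4$.

### A.5. The Cost of a Typical Node

For $i\in U'$, put
$$N_k(i)=\{j:u_{j,k}\in\mathcal B_i\},\qquad F_i=E_i+\theta_i\sum_{j\in N_p(i)}E_j.$$
By (5), $\sum_{i\in U'}\theta_i|N_k(i)|\le Cn$ for each $k$. By (2) and (5), $\sum_{i\in U'}F_i\le Cp\Lambda$. Markov's inequality provides a node $i\in U'$ with
$$\theta_i\sum_{k=1}^{2p}|N_k(i)|\le Cp,\qquad F_i\le\frac{Cp\Lambda}{n}.\tag{7}$$

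Fix this node, and drop $i$ from $\ell_i,\rho_i,\theta_i$ and $N_k(i)$. By (4), $\theta\le2$. Set
$$\omega=\psi\ell^{-1-\varepsilon},\qquad m=\min\{d,2/\theta\}\ge1,$$
and write $X\gtrsim X'$ for $X\ge C^{-p}X'$.

By (7) and the AM–GM inequality, a product of any $h\le p$ of the numbers $|N_1|+1,\dots,|N_{2p}|+1$ is at most $(Cp/(h\theta))^h$. Also $(p/h)^h\le e^p$. Hence Lemma 3.1, applied over $h\le p$ steps to these sets or to subsets of them, gives a probability $\gtrsim m^{-h}$.

Let
$$N'_k=\{j:\|u_{j,k}-u_i\|\le\rho\}\subset N_k,\qquad Z_k=N'_k\cap N'_p.$$
The set $Z_0$ is empty, because $\|Su_i-u_i\|\ge20\rho$.

Start a walker at $i$ at time $0$, without killing. Say that it *escapes* if it is outside $N'_k$ at some time $k\le p$. By (3), $v_i\rho^2\ge\omega/C$, so
$$E_i\gtrsim\omega\,\Pr(\text{escape}).$$
We need two further facts.

**(a)** *If the walker is outside $Z_k$ at time $k\le p$, it escapes with conditional probability $\gtrsim m^{-(p-k)}$.*

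Either it has already escaped, or its node is outside $N'_p$ and Lemma 3.1 applies.

**(b)** *If $1\le k\le p$ and $j\in Z_k\cap U$, then $E_j\gtrsim\omega m^{-k}$.*

We have $M(u_j)=M(u_{j,p})\le M(u_i)+\rho\le2M(u_i)$. So (3), applied to $j$, gives $v_j\rho^2\ge\omega/C$. Next, $u_{j,p+k}=Su_{j,k}$ is within $\rho$ of $Su_i$, so $j\notin N_{p+k}$.

By Lemma 3.1, a walker started at $j$ at time $p$ is outside $N_h$ at some time $h\in(p,p+k]$ with probability $\gtrsim m^{-k}$. Its timetable is then more than $\rho$ from $u_{j,p}$. By periodicity, this event is counted in $E_j$, which proves (b).

We now claim that
$$F_i\gtrsim\omega\,\theta\,m^{-\gamma}.\tag{8}$$
We repeatedly use $1/m\ge\theta/2$. Under hypothesis 2, fact (a) with $k=0$ gives $E_i\gtrsim\omega m^{-p}$, which implies (8).

Under hypothesis 1, every node lies in $U$. Put $b=\lceil p/2\rceil$. There are three cases.

* *$Z_{b-1}$ is nonempty.* Then $b\ge2$, and (b) gives $F_i\gtrsim\theta\omega m^{-(b-1)}$. This suffices because $b-1\le\gamma$.

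* *$Z_{b-1}$ is empty and $p=2b-1$.* Then (a) with $k=b-1$ gives $E_i\gtrsim\omega m^{-b}$. This suffices because $\gamma=b-1$.

* *$Z_{b-1}$ is empty and $p=2b$.* Let $z=|Z_b|$. If the walker has not escaped by time $b-1$, its node lies outside $N'_p$, and hence outside $Z_b$. That node reads itself, so the next step ends outside $Z_b$ with probability at least $1/(z+1)$. Apply (a) with $k=b$, and apply (b) to every node of $Z_b$. This gives
$$F_i\gtrsim\omega m^{-b}\Big(\frac1{z+1}+\theta z\Big)\gtrsim\omega m^{-b}\sqrt\theta\gtrsim\omega\,\theta\,m^{-(b-1/2)},$$
and here $\gamma=b-1/2$.

This proves (8). Now $\omega\theta=\psi^2\ell^{-3\varepsilon}$ and $p\Lambda\le C^p\log n$, so (7) and (8) give
$$n\le C^p\,\psi^{-2}\,\ell^{3\varepsilon}\,m^\gamma\log n.$$
The first conclusion follows from $m\le d$ and $\ell\le(2/\psi)^{1/\alpha}$. For the second, take $\varepsilon=1/10$. Then $m\le2\psi^{-1}\ell^{-4/5}$, and $\ell^{3/10-4\gamma/5}\le1$ because $\gamma\ge1/2$. ∎

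## Appendix B. Proof of the Remaining Bound in Theorem 6.1

Suppose that every node has fidelity at least $1/2+\xi$, where $0<\xi<1/2$ is fixed. We show that one period acts almost like a permutation of the nodes, and then apply Lemma 3.1.

Define $q_{i,k}$ by (1), now with $\lambda<1$ so close to $1$ that
$$h_i:=\max_xq_{i,0}(x)\ge\frac{1+\xi}2\qquad\text{for all }i.$$
Let $x_j$ maximise $q_{j,p}$, so that $q_{j,p}(x_j)=h_j$.

If $x_j\le0$, then $h_j\le\sum_iq_{i,0}(x_j)P_{0,p}(i,j)$. For each $x\in\{1,\dots,p\}$, the values $h_j$ with $x_j=x$ sum to at most one. Summing over $j$ therefore gives
$$\sum_{i,j}P_{0,p}(i,j)\big(h_i-q_{i,0}(x_j)\big)\le p,\tag{9}$$
and every term is nonnegative.

The sets $N(i)=\{j:q_{i,0}(x_j)>1/2\}$ are disjoint, since $\sum_iq_{i,0}(x)\le1$ for each $x$. Let $e_i=1-P_{0,p}(i,N(i))$. By (9),
$$\sum_ie_i\le2p/\xi.$$
Call $i$ *good* if $e_i<1/2$. All but at most $4p/\xi$ nodes are good.

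For $0\le k\le p$, define
$$N_k(i)=\{j:P_{k,p}(j,N(i))>1/2\},$$
so that $N_p(i)=N(i)$. For fixed $k$ these sets are disjoint, and they are nonempty for good $i$. Hence
$$\sum_{i\text{ good}}(|N_k(i)|-1)\le4p/\xi.\tag{10}$$
In particular, the numbers $s_i=\sum_{k=1}^p(|N_k(i)|-1)$ sum to at most $4p^2/\xi$ over good nodes.

Discard the nodes that are not good, the good nodes with $|N(i)|\ge2$, and the absorbing nodes. As in Appendix A.1, there are at most $2p$ absorbing nodes. Using (10), we discard at most $9p/\xi$ nodes in total.

If more than $n/2$ nodes are discarded, then $p=\Omega(n)$ and we are done. Otherwise, Markov's inequality provides a remaining node with
$$e_i\le\frac{12p}{\xi n},\qquad s_i\le\frac{24p^2}{\xi n}.$$

This node lies in $N_0(i)$, because it is good. It does not lie in $N_p(i)$: otherwise $N(i)=\{i\}$, and a non-absorbing node would then have $e_i\ge1/2$. Let $k$ be the first time with $i\notin N_k(i)$. By Lemma 3.1, the walker started at $i$ at time $0$ is outside $N_h(i)$ at some time $h\le k$ with probability at least
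$$\frac1{|N_k(i)|+1}\prod_{h=1}^{k-1}\frac1{|N_h(i)|}\ge2^{-s_i-1}.$$
Once this happens, it misses $N(i)$ at time $p$ with conditional probability at least $1/2$. Thus $e_i\ge2^{-s_i-2}$, which gives
$$\frac{24p^2}{\xi n}+2\ge\log_2\frac{\xi n}{12p}.$$
Either $p\ge n^{2/3}$, or the right-hand side is $\Omega(\log n)$. In both cases, $p=\Omega(\sqrt{n\log n})$. ∎
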